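\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage{cite}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{statement}{Statement S}
\allowdisplaybreaks

\begin{document}
\title{Formation Control with Bounded Misalignment and General Coupling Coefficients:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Tang, Fan and Huang state that a sampled displacement-based protocol reaches a planar formation exponentially fast on switching, neighbor shared signed graphs, for arbitrary unknown misalignment angles in $(-\pi/2,\pi/2]$. This statement cannot be proved at full strength, because it is false: for every graph sequence and every initial state outside the formation, some admissible angles prevent convergence. This paper proves a corrected theorem, in any dimension, from two elementary identities and the triangle inequality. The assumptions on the graphs and coefficients are unchanged, but the misalignment must obey an explicit bound, and the rate is reduced by an explicit amount. The stated rate is recovered exactly if the frames are aligned, or if each agent executes its command in the frame in which it senses. Examples show that the reduction cannot be removed in general, and that the bound has the correct order as the two coupling thresholds tend to zero in a fixed ratio.
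\end{abstract}

\begin{IEEEkeywords}
Formation control, misaligned frames, signed graph, diameter contraction
\end{IEEEkeywords}

\section{Introduction}\label{S1}
In displacement-based formation control, each agent compares the displacements of its neighbors with their desired values, and moves along a weighted sum of the differences \cite{Oh}. The position errors then follow a consensus iteration. Two effects can spoil its convergence. An error in direction rotates the motion of an agent, and a negative coupling coefficient pushes the agent away from a neighbor.

The first effect is well understood on fixed graphs. In continuous time and on a connected undirected graph, Ahn, Trinh and Lee \cite{Ahn} prove consensus for constant angles in $(-\pi/2,\pi/2)$, and observe that a common angle $\pi/2$ moves the spectrum to the imaginary axis. Related criteria in two and three dimensions are given in \cite{LiRajan}. On directed graphs, a common rotation beyond a critical angle produces outward spirals, as is known from cyclic pursuit \cite{Pavone} and from Cartesian coordinate coupling \cite{Ren,Cao}.

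On switching graphs, the classical tool is the ergodic coefficient \cite{Dobrushin,Hajnal,Seneta}. Its underlying idea is that the weight given by two agents to a common neighbor cancels in their difference. Convergence rates under general coupling coefficients are studied in \cite{Chen}.

Li, Tang, Fan and Huang \cite{Source} consider both effects together. Their Theorem~1 asserts a convergence rate that does not depend on the angles. It is derived from six lemmas and four propositions on polytopes, their polars and their projections. The aim here is to replace that development by a direct argument. However, the assertion is false in its stated generality, so this paper necessarily falls short of proving it, and proves a corrected version instead.

The contributions are as follows. 1) Under the graph and coefficient assumptions of \cite{Source} and an explicit bound on the misalignment, exponential convergence is proved without polytopes, ergodic coefficients or any cited result. The rotations may differ among the agents and change at every step, and the dimension is arbitrary. 2) The rate of \cite{Source} is recovered exactly for aligned frames. It is also recovered for arbitrary unknown frames, provided that each agent senses and moves in the same frame. 3) The unrestricted assertion is refuted on every graph sequence. Further examples show that its rate can fail for arbitrarily small angles, and that the angle bound obtained here is optimal up to a constant factor as the coupling thresholds $\alpha,\beta$ tend to zero in a fixed ratio.

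Section~\ref{S2} describes the model and the assertion of \cite{Source}. Section~\ref{S3} proves the corrected theorem and discusses its limits. Section~\ref{S4} gives numerical instances, and Section~\ref{S5} concludes. Section~\ref{S6} contains two computations that are needed only for the limits.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_{1}$, $\|\cdot\|_{\infty}$ are their $\ell_1$ and $\ell_\infty$ counterparts. $I$ is an identity matrix, $\otimes$ is the Kronecker product, and $\mathrm{i}$ is the imaginary unit. $\mathrm{SO}(r)$ is the rotation group of $\mathbb{R}^{r}$, and $R(\theta)$ is the planar rotation by $\theta$.

\section{Preliminaries and problem formulation}\label{S2}

\subsection{Some preliminaries}
There are $N\geq3$ agents. At step $k\in\mathbb{N}$, agent $i$ gives a real coupling coefficient $a^{il}_{k}$ to agent $l$, with $a^{ii}_{k}=0$. These coefficients define a signed directed graph $\mathcal{G}_{k}$. Fix $\alpha\in(0,1/2]$ and $\beta\in[0,\alpha/2)$, and put
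\begin{align*}
\gamma=\alpha-2\beta>0 .
\end{align*}
In the notation of \cite{Source}, $\gamma=1-\eta$. The following conditions are those of \cite{Source}.

\begin{assumption}\label{A1}
For every $k$:
\begin{enumerate}
\item the positive coefficients of each agent are at least $\alpha$, and their sum is at most $1-\alpha$;
\item the negative coefficients of each agent, if any, have sum at least $-\beta$;
\item $\mathcal{G}_{k}$ is \emph{neighbor shared}, i.e., for all $i\neq j$, some $m\notin\{i,j\}$ satisfies $a^{im}_{k}>0$ and $a^{jm}_{k}>0$.
\end{enumerate}
\end{assumption}

\subsection{Problem formulation}
At time $t_{k}$, agent $i$ has position $p^{i}_{k}\in\mathbb{R}^{r}$, fixed desired position $d^{i}$, and position error $\varepsilon^{i}_{k}=p^{i}_{k}-d^{i}$. The sampling intervals $h_{k}=t_{k+1}-t_{k}$ lie in $[h^{m},h^{M}]$, where $h^{m}>0$. Let
\begin{align}
v^{i}_{k}=\sum_{l=1}^{N}a^{il}_{k}(\varepsilon^{l}_{k}-\varepsilon^{i}_{k}).\label{eq1}
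\end{align}
The local frame of agent $i$ has an unknown orientation $R^{i}_{k}\in\mathrm{SO}(r)$. As in \cite{Source}, both the actual and the desired displacements are sensed in this frame, so the agent computes the command $(R^{i}_{k})^{T}v^{i}_{k}$. Consider the error system
\begin{align}
\varepsilon^{i}_{k+1}=\varepsilon^{i}_{k}+h_{k}Q^{i}_{k}v^{i}_{k},\qquad Q^{i}_{k}\in\mathrm{SO}(r).\label{eq2}
\end{align}
If the command is executed in the global frame, then $Q^{i}_{k}=(R^{i}_{k})^{T}$. For $r=2$ and $R^{i}_{k}=R(\theta^{i}_{k})$, this is the system (6)--(7) of \cite{Source}, called the \emph{original model} below. If the command is executed in the local frame, then $Q^{i}_{k}=R^{i}_{k}(R^{i}_{k})^{T}=I$.

The formation error is measured by the diameter
\begin{align*}
D_{k}=\max_{i,j}\|\varepsilon^{i}_{k}-\varepsilon^{j}_{k}\|
=\max_{i,j}\|p^{i}_{k}-p^{j}_{k}-(d^{i}-d^{j})\|.
\end{align*}
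The formation is \emph{achieved at rate} $\mu>0$ if $D_{k}e^{\mu(t_{k}-t_{0})}$ is bounded. With its hypotheses written out, Theorem~1 of \cite{Source} is the following assertion.

\begin{statement}
Consider the original model under Assumption~\ref{A1}, with arbitrary $\theta^{i}_{k}\in(-\pi/2,\pi/2]$. If $\delta\in(0,1)$, $h^{m}\geq\delta/\gamma$ and $h^{M}\leq1/(2N)$, then the formation is achieved at rate $-\ln(1-\delta)/h^{M}$.
\end{statement}

The wording of \cite{Source} also permits a conditional reading, which is treated in Remark~\ref{R3}.

\section{Formation control with bounded misalignment and general topology}\label{S3}
The complete convergence proof is contained in Subsections~\ref{S31} and \ref{S32}. Subsection~\ref{S33} shows why Statement~S has to be corrected.

\subsection{Technical analysis of a pair of agents}\label{S31}
In this subsection $k$ is fixed and omitted. The first lemma separates the commands of two agents into a common part, a mutual attraction and a remainder.

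\begin{lemma}\label{L1}
Let Assumption~\ref{A1} hold, let $i\neq j$, and put $e=\varepsilon^{i}-\varepsilon^{j}$. Then
\begin{align*}
v^{i}=y-e+f^{i},\qquad v^{j}=y+e+f^{j},
\end{align*}
where $\|y\|\leq\alpha D$ and $\|f^{i}\|,\|f^{j}\|\leq(1-\gamma/2)D$.
\end{lemma}
\begin{IEEEproof}
Take a shared neighbor $m$, and let
\begin{align*}
y=\tfrac{\alpha}{2}(\varepsilon^{m}-\varepsilon^{i})+\tfrac{\alpha}{2}(\varepsilon^{m}-\varepsilon^{j}),
\end{align*}
so that $\|y\|\leq\alpha D$. Put $b^{m}=a^{im}-\alpha$, and $b^{l}=\max\{a^{il},0\}$ for $l\neq m$. These numbers are nonnegative, and their sum $b$ is at most $1-2\alpha$. Substitute $\alpha(\varepsilon^{m}-\varepsilon^{i})=y-\alpha e/2$ and $b^{l}(\varepsilon^{l}-\varepsilon^{i})=b^{l}(\varepsilon^{l}-\varepsilon^{j})-b^{l}e$ into (\ref{eq1}). Then $f^{i}=v^{i}-y+e$ is given by
\begin{align*}
f^{i}={}&\Big(1-\frac{\alpha}{2}-b\Big)e+\sum_{l}b^{l}(\varepsilon^{l}-\varepsilon^{j})\\
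&+\sum_{l:\,a^{il}<0}|a^{il}|(\varepsilon^{i}-\varepsilon^{l}).
\end{align*}
Each vector on the right has norm at most $D$. The coefficients are nonnegative, with sum at most $1-\alpha/2+\beta=1-\gamma/2$. This bounds $f^{i}$. Exchanging $i$ and $j$ preserves $y$ and reverses $e$, which gives the bound on $f^{j}$.
\end{IEEEproof}

The second lemma shows that a rotation weakens the mutual attraction only to second order.

\begin{lemma}\label{L2}
If $Q\in\mathrm{SO}(r)$, $\|Q-I\|\leq\rho$ and $0<h<1/2$, then
\begin{align*}
\|I-2hQ\|\leq1-2h+\frac{h\rho^{2}}{1-2h}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
For a unit vector $x$, expanding both sides gives
\begin{align*}
\|x-2hQx\|^{2}=(1-2h)^{2}+2h\|x-Qx\|^{2}.
\end{align*}
This is at most $(1-2h)^{2}+2h\rho^{2}$, which does not exceed the square of the asserted bound.
\end{IEEEproof}

\subsection{The convergence of formation control}\label{S32}

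\begin{theorem}\label{T1}
Consider (\ref{eq2}) under Assumption~\ref{A1}, with $h^{M}<1/2$. Suppose that $\|Q^{i}_{k}-I\|\leq\rho$ for all $i,k$, and that
\begin{align}
\kappa:=\gamma-2\alpha\rho-\frac{\rho^{2}}{1-2h^{M}}>0.\label{eq3}
\end{align}
Then $D_{k+1}\leq(1-\kappa h_{k})D_{k}$. If $\delta\in(0,1)$ and $h^{m}\geq\delta/\kappa$, then
\begin{align}
D_{k}\leq\exp\Big\{\frac{\ln(1-\delta)}{h^{M}}(t_{k}-t_{0})\Big\}D_{0},\label{eq4}
\end{align}
so the formation is achieved at rate $-\ln(1-\delta)/h^{M}$.
\end{theorem}
\begin{IEEEproof}
Fix $i\neq j$, and omit the index $k$. By (\ref{eq2}) and Lemma~\ref{L1},
\begin{align}
\varepsilon^{i}_{k+1}-\varepsilon^{j}_{k+1}
={}&\tfrac12(I-2hQ^{i})e+\tfrac12(I-2hQ^{j})e\nonumber\\
&+h(Q^{i}-Q^{j})y\nonumber\\
&+h(Q^{i}f^{i}-Q^{j}f^{j}).\label{eq5}
\end{align}
By Lemmas~\ref{L1} and \ref{L2} and $\|Q^{i}-Q^{j}\|\leq2\rho$, its norm is at most
\begin{align*}
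\Big(1-2h+\frac{h\rho^{2}}{1-2h}+2h\alpha\rho+h(2-\gamma)\Big)D\leq(1-\kappa h)D.
\end{align*}
Maximizing over $i,j$ gives the first claim. If $\kappa h^{m}\geq\delta$, then $D_{k}\leq(1-\delta)^{k}D_{0}$, and (\ref{eq4}) follows from $k\geq(t_{k}-t_{0})/h^{M}$.
\end{IEEEproof}

In the original model, $\|Q^{i}_{k}-I\|=2|\sin(\theta^{i}_{k}/2)|\leq|\theta^{i}_{k}|$. Hence any upper bound on the $|\theta^{i}_{k}|$ may be used as $\rho$. The case $\rho=0$ gives the constants of \cite{Source}.

\begin{corollary}\label{C1}
Let Assumption~\ref{A1} hold, and let $\delta\in(0,1)$, $h^{m}\geq\delta/\gamma$ and $h^{M}<1/2$. The formation is achieved at rate $-\ln(1-\delta)/h^{M}$ in each of the following cases:
\begin{enumerate}
\item the original model with aligned frames;
\item arbitrary unknown time-varying $R^{i}_{k}\in\mathrm{SO}(r)$, with each command executed in the local frame.
\end{enumerate}
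\end{corollary}
\begin{IEEEproof}
In both cases $Q^{i}_{k}=I$, so Theorem~\ref{T1} applies with $\rho=0$ and $\kappa=\gamma$.
\end{IEEEproof}

\begin{remark}\label{R1}
For $\rho=0$, the right side of (\ref{eq5}) is $(1-2h)e+h(f^{i}-f^{j})$. Lemma~\ref{L2} is then unnecessary, and the proof works in every norm, including the maximum norm used in \cite{Source}. This case is a form of the classical common-neighbor cancellation \cite{Dobrushin,Hajnal}, and the constant $\alpha-2\beta$ already appears in the proof of \cite[Lemma~3]{Source}. The cancellation of the frame in Corollary~\ref{C1} is also known \cite[Sec.~II]{Ahn}.
\end{remark}

\begin{remark}\label{R2}
The additional step is the splitting in Lemma~\ref{L1}, which lets the cancellation survive the rotations. The remainders enter only through their lengths, so rotating them costs nothing. The attraction costs order $\rho^{2}$, and only the common part, of size $\alpha$, incurs a first-order cost. Treating all of $(Q^{i}-I)v^{i}$ as a disturbance would instead cost order $\rho$.
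\end{remark}

\subsection{The limits of the admissible misalignment}\label{S33}
Some restriction on the angles is needed, whatever the graphs and the sampling intervals are.

\begin{proposition}\label{P1}
In the original model, fix any coupling coefficients, any sampling intervals, and any initial state with $D_{0}>0$. There are angles $\theta^{i}_{k}\in(-\pi/2,\pi/2]$ such that $D_{k}\geq D_{0}$ for all $k$. In particular, Statement~S is false.
\end{proposition}
\begin{IEEEproof}
Let $x$ be the unit vector along a difference of initial errors that has length $D_{0}$. As $\theta$ runs through $(-\pi/2,\pi/2]$, the line spanned by $R(\theta)x$ runs through all lines containing the origin. Thus, recursively in $k$, one can choose $\theta^{i}_{k}$ such that $R(\theta^{i}_{k})x$ is orthogonal to $v^{i}_{k}$. By (\ref{eq2}), every $\langle x,\varepsilon^{i}_{k}\rangle$ is then constant in $k$, and two of these constants differ by $D_{0}$.
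\end{IEEEproof}

The failure persists for a fixed graph and one constant angle. The next construction places the cyclic pursuit mechanism of \cite{Pavone,Ren} inside a neighbor shared graph. Let $n\geq2$, $(2n+1)\alpha\leq1$ and $w=1-2\alpha$. The graph $\mathcal{W}_{n}$ has $N=2n+1$ agents: a hub, and two rings of agents $(l,s)$, where $l\in\mathbb{Z}/n\mathbb{Z}$ and $s=\pm1$. Its coefficients are as follows, all others being zero:
\begin{enumerate}
\item the hub gives $\alpha$ to every ring agent;
\item agent $(l,s)$ gives $\alpha$ to the hub, $w$ to $(l+1,s)$, and $-\beta$ to $(l,-s)$.
\end{enumerate}

\begin{proposition}\label{P2}
Let $n\geq2$ and $(2n+1)\alpha\leq1$. Then $\mathcal{W}_{n}$ satisfies Assumption~\ref{A1}. Consider the original model on $\mathcal{W}_{n}$, with $h_{k}=h\in(0,1/(2N)]$ and $\theta^{i}_{k}=\theta\in(-\pi/2,\pi/2]$.
\begin{enumerate}
\item For some initial state with $D_{0}>0$,
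\begin{align*}
D_{k}^{2}=\big[(1-\gamma h)^{2}+2\gamma h(1-\cos\theta)\big]^{k}D_{0}^{2}.
\end{align*}
Hence the rate in Statement~S, with $h^{m}=h^{M}=h$ and $\delta=\gamma h$, is exact for $\theta=0$ and fails for every $\theta\neq0$.
\item If $n\geq3$ and $\theta\geq\vartheta_{n}$, where
\begin{align}
\vartheta_{n}=\arctan\Big(\frac{\gamma}{w\sin(2\pi/n)}+\tan\frac{\pi}{n}\Big),\label{eq6}
\end{align}
then $D_{k}\to\infty$ for some initial state.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

Call $\rho\in[0,\pi/2)$ \emph{tolerable} if $D_{k}\to0$ in the original model whenever Assumption~\ref{A1} holds, $h^{M}\leq1/(2N)$ and all $|\theta^{i}_{k}|\leq\rho$, for every $N\geq3$ and every initial state. Let $\theta^{*}(\alpha,\beta)$ be the supremum of the tolerable values. Theorem~\ref{T1} gives its correct order in the following regime.

\begin{corollary}\label{C2}
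As $\alpha\to0$ with $\beta/\alpha\in[0,1/2)$ fixed,
\begin{align*}
\big(\sqrt{2/3}-o(1)\big)\sqrt{\gamma}\leq\theta^{*}(\alpha,\beta)\leq\big(\sqrt{2}+o(1)\big)\sqrt{\gamma}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{remark}\label{R3}
Theorem~1 of \cite{Source} assumes the conditions of Lemma~6 of that paper, whose wording is ambiguous. Stack the original model as $\varepsilon_{k+1}=F_{k}\varepsilon_{k}$. Let $\mathcal{E}=E\otimes I_{2}$, where the columns of $E$ are all the halved differences of two distinct standard basis vectors of $\mathbb{R}^{N}$. That lemma concerns nonnegative matrices $\mathcal{M}_{k}$ with
\begin{align}
F_{k}^{T}\mathcal{E}=\mathcal{E}\mathcal{M}_{k},\qquad\|\mathcal{M}_{k}\|_{1}\leq1-\gamma h_{k}.\label{eq7}
\end{align}

If all of (\ref{eq7}) is read as a hypothesis, then the theorem is true and immediate. Transposition gives $\mathcal{E}^{T}\varepsilon_{k+1}=\mathcal{M}_{k}^{T}\mathcal{E}^{T}\varepsilon_{k}$, and $\|\mathcal{M}_{k}^{T}\|_{\infty}\leq1-\delta$. Therefore
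\begin{align*}
D_{k}\leq2\sqrt2\,\|\mathcal{E}^{T}\varepsilon_{k}\|_{\infty}\leq2\sqrt2\,(1-\delta)^{k}\|\mathcal{E}^{T}\varepsilon_{0}\|_{\infty}.
\end{align*}
This reading, however, assumes the contraction that is to be shown.

The equation in (\ref{eq7}) alone is no restriction. The columns of $\mathcal{E}$ occur in opposite pairs and span the subspace of stacked vectors whose blocks sum to zero. Since $F_{k}^{T}$ preserves this subspace, a nonnegative solution always exists. Thus, if the norm bound is a conclusion, the theorem is Statement~S, and Proposition~\ref{P1} shows that the bound can fail. The gap is in the passage from Lemma~5 to Lemma~6 of \cite{Source}. The former bounds the two summands of $F_{k}^{T}-I$ separately, which does not make $F_{k}^{T}$ a contraction.
\end{remark}

\section{Example}\label{S4}
Take $\alpha=0.2$ and $\beta=0.08$, the values used in the simulation of \cite{Source}. Consider $\mathcal{W}_{2}$, so that $N=5$, with $h_{k}=0.1$ and $\delta=0.004$. Let all the angles equal $\arccos0.05$, about $87.1^{\circ}$. Every hypothesis of Statement~S holds. Give the hub zero error, and give agent $(l,s)$ the error $[s(-1)^{l},0]^{T}$. Formula (\ref{eq8}) below, with $\omega=-1$ and $\lambda=1.24$, yields
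\begin{align*}
D_{k}^{2}=(1.002976)^{k}D_{0}^{2}\to\infty.
\end{align*}
For the same $\alpha$, $\beta$ and $h_{k}$, (\ref{eq3}) reads $\kappa=0.04-0.4\rho-1.25\rho^{2}$. Theorem~\ref{T1} therefore guarantees the formation for every angle bound $\rho<0.08$~rad, under any switching that respects Assumption~\ref{A1}.

For smaller $\alpha$, take $\alpha=0.01$, $\beta=0$, $N=89$ and $h_{k}=1/178$. Condition (\ref{eq3}) holds for $\rho=0.09$~rad, whereas (\ref{eq6}) gives $\vartheta_{44}<0.144$~rad. Thus angles up to $0.09$~rad are safe on every admissible graph sequence, while a constant angle of $0.144$~rad destabilizes $\mathcal{W}_{44}$.

\section{Conclusion}\label{S5}
The convergence theorem of \cite{Source} does not hold for unrestricted angles in $(-\pi/2,\pi/2]$. Under the same graph and coefficient assumptions, with $h^{M}<1/2$ and the misalignment bound (\ref{eq3}), the diameter of the position errors contracts at every step. The proof needs only one pair of agents and one shared neighbor. It covers $\mathrm{SO}(3)$ as well as $\mathrm{SO}(2)$, and gives the originally stated rate when sensing and motion use the same frame. The exact value of $\theta^{*}(\alpha,\beta)$ is not determined here.

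\section{Appendices}\label{S6}

\subsection{Proof of Proposition \ref{P2}}
The positive coefficients of the hub sum to $2n\alpha\leq1-\alpha$. Those of a ring agent sum to $1-\alpha$, and $w\geq\alpha$ because $\alpha\leq1/5$. The negative coefficients of each agent sum to $0$ or $-\beta$. Two ring agents share the hub, while the hub and $(l,s)$ share $(l+1,s)$. Hence Assumption~\ref{A1} holds.

Identify $\mathbb{R}^{2}$ with $\mathbb{C}$, so that $R(\theta)^{T}$ is multiplication by $e^{-\mathrm{i}\theta}$. For $\omega^{n}=1$, give the hub the error $0$ and agent $(l,s)$ the error $s\omega^{l}$. The two rings cancel in the command of the hub, and
\begin{align*}
v^{(l,s)}=\big(-\alpha+w(\omega-1)+2\beta\big)s\omega^{l}.
\end{align*}
Thus $v^{i}=-\lambda\varepsilon^{i}$ for every agent, where $\lambda=\gamma+w(1-\omega)$. Each step multiplies the whole state by the same complex number, so
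\begin{align}
D_{k}=|1-he^{-\mathrm{i}\theta}\lambda|^{k}D_{0},\qquad D_{0}=2.\label{eq8}
\end{align}

The choice $\omega=1$ gives $\lambda=\gamma$ and the formula in 1). The rate in Statement~S would require $D_{k}/(1-\gamma h)^{k}$ to be bounded, which happens exactly when $\theta=0$.

For 2), take $\omega=e^{\mathrm{i}\phi}$ with $\phi=2\pi/n\in(0,\pi)$. Then $\lambda\neq0$, and
\begin{align*}
\mathrm{Re}(e^{-\mathrm{i}\theta}\lambda)
&=\big(\gamma+w(1-\cos\phi)\big)\cos\theta-w\sin\phi\sin\theta\\
&=w\sin\phi\,(\tan\vartheta_{n}\cos\theta-\sin\theta).
\end{align*}
This is nonpositive for $\theta\in[\vartheta_{n},\pi/2]$. Hence $|1-he^{-\mathrm{i}\theta}\lambda|^{2}\geq1+h^{2}|\lambda|^{2}>1$, and (\ref{eq8}) diverges. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{C2}}
Since $\beta/\alpha$ is fixed, $\gamma$ is a fixed positive multiple of $\alpha$.

For the lower bound, $N\geq3$ gives $h^{M}\leq1/6$. Fix $0<c<\sqrt{2/3}$, and let $\rho=c\sqrt{\gamma}$. Then
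\begin{align*}
\kappa\geq\gamma\big(1-\tfrac32c^{2}-2c\alpha/\sqrt{\gamma}\big),
\end{align*}
which is positive for small $\alpha$. By Theorem~\ref{T1}, $\rho$ is tolerable.

For the upper bound, let $n=\lceil2\pi/\sqrt{2\gamma}\rceil$. Then $n\to\infty$ and $(2n+1)\alpha\to0$, so Proposition~\ref{P2} applies for small $\alpha$ and gives $\theta^{*}\leq\vartheta_{n}$. Since $2\pi/n\sim\sqrt{2\gamma}$ and $w\to1$, both summands in (\ref{eq6}) are asymptotic to $\sqrt{\gamma/2}$. Therefore $\vartheta_{n}\sim\sqrt{2\gamma}$. \hfill$\blacksquare$

\end{document}
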